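# EXCHANGEABLY WEIGHTED BOOTSTRAPS OF MARTINGALE DIFFERENCE ARRAYS WITHOUT THE LINDEBERG CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an exchangeably weighted bootstrap estimates the law of a martingale whose increments are not all small. The arrays considered have a uniformly integrable largest increment and a tight sum of squares, and the weights satisfy the usual normalizing conditions. A consistent bootstrap law must be asymptotically nonrandom. We prove that this necessary condition is sufficient for all such arrays if and only if the weights behave asymptotically like those of the Bayesian bootstrap with the sign reversed. The nondegenerate limit laws estimated by this scheme are exactly the centered Pólya frequency laws, whereas Efron's bootstrap is consistent only in the Gaussian regime. The proofs rest on a non-Gaussian extension of McLeish's theorem, for which we give a Berry–Esseen bound with optimal exponent. A function-indexed version holds under an entropy condition and a Lipschitz condition on the observed increments.

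*2020 Mathematics Subject Classification.* Primary 60F05, 62G09; Secondary 60G42, 60F17.

*Key words and phrases.* Martingale difference array, exchangeable weights, Bayesian bootstrap, Pólya frequency function, Berry–Esseen bound.

## 1. Introduction and Motivation

This paper concerns the weighted bootstrap of a sum $S_n=\sum_{j\le k_n}V_{nj}$ of martingale differences. For independent observations, the validity of the bootstrap of Efron [6] is tied to asymptotic normality. Giné and Zinn [8] proved this for empirical processes, Mammen [14] for linear statistics in triangular arrays, and Janssen and Pauls [12] for general exchangeable weights. For martingale difference arrays, Pauly [19] showed that weighted resampling works under the conditions of the martingale central limit theorem. Bouzebda and Limnios [3] studied function-indexed arrays in the setting of Bae, Jun and Levental [1]. In both [3] and [19] the largest increment is negligible and the limit is Gaussian, so all admissible weights give the same answer.

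We ask what happens when negligibility is dropped. *Can an exchangeable bootstrap of a martingale be consistent when the limit is not Gaussian, and with which weights?*

A simple example shows that martingales differ from independent sums here. Toss a coin with small success probability $p$, center each toss, and stop at the first success. One increment is close to $1$, and the others have a negligible sum of squares. Once the order of the increments is forgotten, as it is by any exchangeable bootstrap, almost no randomness remains visible. Yet the sum converges in law to $1-\zeta$, where $\zeta$ is standard exponential. Efron's bootstrap converges to a nonrandom but wrong limit, the centered Poisson law. The Bayesian bootstrap of Rubin [21] converges to the law of $\zeta-1$, which is correct after a change of sign.

We show that the example is typical. Suppose that the largest increment is uniformly integrable and the sum of squares is tight. If the unordered increments become nonrandom, then the limit law of the martingale is determined: it is a Gaussian law convolved with one reflected exponential law for each large increment. Consequently, the reflected Bayesian bootstrap is consistent whenever its conditional law is asymptotically nonrandom. Among the weights admitted in [3], it is asymptotically the only scheme with this property. We also obtain necessary and sufficient conditions for the consistency of the classical skewed schemes.

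Several ingredients come from earlier work. The product $\prod_j(1+\mathrm itV_{nj})$ is the device of McLeish [16]. That a compensator stopped at a totally inaccessible jump is exponential is classical; see Meyer [17]. Our limit laws were classified by Schoenberg [22]. Curry and Schoenberg [4] obtained them as limits of B-splines, which are the densities of Bayesian bootstrap means; see also Olshanski and Vershik [18]. Series representations for limits of resampling laws are due to Janssen and Pauls [12]. To our knowledge, the martingale limit theorem below and the resulting characterization of the weights are new.

Section 2 fixes the notation and recalls two classical theorems. Section 3 contains the results, with examples and comments. Section 4 records their limitations, and Section 5 gives the proofs.

## 2. Some Preliminaries and Notation

Fix integers $k_n\to\infty$. Let $\{V_{nj}:1\le j\le k_n\}$ be integrable real random variables, adapted to $\sigma$-fields $\mathcal E_{n0}\subset\dots\subset\mathcal E_{nk_n}$, with $\mathbb E(V_{nj}\mid\mathcal E_{n,j-1})=0$. Put
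$$S_n=\sum_jV_{nj},\qquad Q_n=\sum_jV_{nj}^2,\qquad M_n=\max_j|V_{nj}|.$$
Our condition on the array is the following.

**(A)** $\{M_n\}$ is uniformly integrable and $\{Q_n\}$ is bounded in probability.

It holds whenever $\sup_n\sum_j\mathbb EV_{nj}^2<\infty$.

The weights $W_{n1},\dots,W_{nk_n}$ are independent of the array. A bar denotes the average over a row. Set $\xi_{nj}=k_n^{1/2}(W_{nj}-\overline W_n)$. The bootstrap sum of [3] is
$$\widehat S_n=k_n^{1/2}\sum_jW_{nj}(V_{nj}-\overline V_n)=\sum_j\xi_{nj}V_{nj},$$
and $\widehat\nu_n$ denotes its conditional law given the array. Exchangeable weights were introduced by Mason and Newton [15] and by Præstgaard and Wellner [20]. In our notation, the conditions of [3] are these.

- **W.1** The vector $(\xi_{n1},\dots,\xi_{nk_n})$ is exchangeable.
- **W.2** $k_n^{-1/2}\max_j|\xi_{nj}|\to0$ in probability.
- **W.3** $k_n^{-1}\sum_j\xi_{nj}^2\to1$ in probability.
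- **W.4** $\xi_{n1}$ converges in law to a variable $\xi$ with mean $0$ and variance $1$.

Some results use two further conditions.

- **W.5** $(\xi_{n1},\xi_{n2})$ converges in law to a pair of independent copies of $\xi$.
- **W.6** $\xi$ has moments of all orders, and its cumulant $\kappa_r$ is nonzero for infinitely many even $r$ and infinitely many odd $r$.

For finite measures on $\mathbb R$, let
$$\beta(\mu,\mu')=\sup\Big\{\Big|\int h\,d(\mu-\mu')\Big|:\ |h|\le1,\ \operatorname{Lip}(h)\le1\Big\}.$$
This metric induces weak convergence. The Kolmogorov distance between laws is written $d_K$.

**Definition 2.1.** Random finite measures $\mu_n$ are *asymptotically nonrandom* if $\beta(\mu_n,\mu_n^0)\to0$ in probability for some nonrandom $\mu_n^0$. The subsequential limits of $(\mu_n^0)$ are then called the *limit points* of $(\mu_n)$. The bootstrap is *consistent* if $\beta(\widehat\nu_n,\mathcal L(S_n))\to0$ in probability.

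Thus consistency implies that $\widehat\nu_n$ is asymptotically nonrandom.

The nonzero increments, without their order, are recorded by the measure
$$m_n=\sum_jV_{nj}^2\,\delta_{V_{nj}}.$$
It belongs to the set $\mathbb M$ of measures of the form
$$m=\sigma^2\delta_0+\sum_{l\ge1}a_l^2\,\delta_{a_l},\qquad \sigma\ge0,\quad a_l\in\mathbb R,\quad\sum_la_l^2<\infty. \tag{2.1}$$
For such an $m$, define
$$\Pi_\xi(m)=\mathcal L\Big(\sigma G+\sum_la_l\xi_l\Big),\qquad \Pi(m)=\mathcal L\Big(\sigma G+\sum_la_l(1-\zeta_l)\Big).$$
Here $G$ is standard normal, the $\xi_l$ are copies of $\xi$, the $\zeta_l$ are standard exponential, and all are independent. The characteristic function of $\Pi(m)$ is
$$\varphi_m(t)=e^{-\sigma^2t^2/2}\prod_l\frac{e^{\mathrm ita_l}}{1+\mathrm ita_l}.$$

The next two theorems provide context and are not used in the proofs.

**Theorem 2.2** ([16]). *If $\sup_n\mathbb EM_n^2<\infty$, and if $M_n\to0$ and $Q_n\to1$ in probability, then $S_n$ converges in law to $N(0,1)$.*

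A density $p$ is a *Pólya frequency density* if $\det[p(x_i-y_j)]_{i,j\le r}\ge0$ for all $r$, all $x_1<\dots<x_r$ and all $y_1<\dots<y_r$.

**Theorem 2.3** ([22]). *A centered law has a Pólya frequency density if and only if it equals $\Pi(m)$ for some nonzero $m\in\mathbb M$.*

## 3. Main Results

By the *reflected Bayesian bootstrap* we mean the scheme
$$\xi_{nj}=1-\zeta_j/\overline\zeta_n,\qquad 1\le j\le k_n. \tag{3.1}$$
It satisfies W.1–W.6 with $\xi=1-\zeta_1$, whose cumulants are $\kappa_r=(-1)^r(r-1)!$ for $r\ge2$.

**Theorem 3.1.** *For weights satisfying W.1–W.4, the following are equivalent.*

*(a) For every martingale difference array satisfying (A), the bootstrap is consistent as soon as $\widehat\nu_n$ is asymptotically nonrandom.*

*(b) $(\xi_{n1},\xi_{n2})$ converges in law to $(1-\zeta_1,1-\zeta_2)$.*

*In particular, (a) holds for the weights (3.1).*

Behind this result is a limit theorem which contains Theorem 2.2 as the case $m=\delta_0$.

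**Theorem 3.2.** *Let $m\in\mathbb M$ be nonrandom.*

*(i) If $\{M_n\}$ is uniformly integrable and $\beta(m_n,m)\to0$ in probability, then $S_n$ converges in law to $\Pi(m)$.*

*(ii) There is an array satisfying (A) for which $\beta(m_n,m)\to0$ and $\max_j\mathbb P(|V_{nj}|>\epsilon\mid\mathcal E_{n,j-1})\to0$ in probability, for every $\epsilon>0$.*

The next theorem concerns a single row and does not require (A). Note that $\Pi(m_n)$ is the conditional law of the multiplier sum $\sum_j(1-\zeta_j)V_{nj}$.

**Theorem 3.3.** *Let $m\in\mathbb M$ be nonrandom with total mass one, and put $\delta=\mathbb E\,\beta(m_n,m)$. Then*
$$d_K\big(\mathcal L(S_n),\Pi(m)\big)\le10\,\delta^{1/4},\qquad \mathbb E\,d_K\big(\mathcal L(S_n),\Pi(m_n)\big)\le18\,\delta^{1/4}.$$
*The exponent in the first inequality cannot be increased, whatever the constant.*

Under W.5 and W.6 we can say exactly which arrays are bootstrapped correctly.

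**Theorem 3.4.** *Assume (A) and W.1–W.6. The bootstrap is consistent if and only if $m_n$ is asymptotically nonrandom and each of its limit points, written as in (2.1), satisfies*
$$\big(\kappa_r-(-1)^r(r-1)!\big)\sum_la_l^r=0\qquad\text{for all }r\ge3. \tag{3.2}$$

**Corollary 3.5.** *Assume (A) and W.1–W.6.*

*(i) If $\xi$ has the law of $1-\zeta_1$, the bootstrap is consistent if and only if $m_n$ is asymptotically nonrandom. The limit laws that are consistently estimated for some array are exactly the $\Pi(m)$, $m\in\mathbb M$.*

*(ii) If $\xi$ has the law of $\zeta_1-1$, the bootstrap is consistent if and only if $m_n$ is asymptotically nonrandom and all its limit points are symmetric.*

*(iii) If $\kappa_r\ne(r-1)!$ for some even $r$, the bootstrap is consistent if and only if $M_n\to0$ and $Q_n-c_n\to0$ in probability for some constants $c_n$.*

We turn to function-indexed arrays. Let $\mathcal F$ be a countable class with a metric $d$ and covering numbers $N(\epsilon,\mathcal F,d)$. Let $B(\mathcal F)$ be the space of bounded functions on $\mathcal F$, with the supremum norm $\|\cdot\|_{\mathcal F}$. Weak convergence $\rightsquigarrow$ is understood as in [23]. We write $BL_1$ for the $1$-Lipschitz functions on $B(\mathcal F)$ bounded by one, and $\mathbb E_W$ for expectation over the weights.

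**Theorem 3.6.** *Suppose that the arrays $\{V_{nj}(f)\}$, $f\in\mathcal F$, are martingale differences for the same $\sigma$-fields and each satisfies (A). Suppose also that $\{\max_j\|V_{nj}\|_{\mathcal F}\}$ is uniformly integrable, that*
$$\int_0^\infty\log N(\epsilon,\mathcal F,d)\,d\epsilon<\infty, \tag{3.3}$$
*and that, for some constant $L>0$,*
$$\mathbb P\Big\{\sum_j\big(V_{nj}(f)-V_{nj}(g)\big)^2\le L^2d(f,g)^2\ \text{ for all }f,g\in\mathcal F\Big\}\to1. \tag{3.4}$$
*Use the weights (3.1). If the conditional finite-dimensional laws of $\widehat S_n$ converge weakly, in probability, to nonrandom limits, then there is a process $Z$ with bounded, uniformly $d$-continuous paths such that*
$$S_n\rightsquigarrow Z\ \text{ in }B(\mathcal F),\qquad \sup_{h\in BL_1}\big|\mathbb E_Wh(\widehat S_n)-\mathbb Eh(Z)\big|\to0\ \text{ in outer probability}.$$
*The conclusion can fail if $\log N$ in (3.3) is replaced by $(\log N)^\gamma$ with $0<\gamma<1$.*

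### 3.1. Examples

The first three examples treat classical weights, rescaled so that W.3 holds. Conditions W.1–W.5 are standard for them.

**Example 3.7** (Gamma weights). Let $W_{nj}$ be proportional to $\omega_j/\overline\omega_n$, where the $\omega_j$ are i.i.d. Gamma$(\alpha,1)$. Then $\kappa_r=(r-1)!\,\alpha^{1-r/2}$. Corollary 3.5(iii) applies for every $\alpha\ne1$, including the choice $\alpha=4$ studied by Weng [24]. The unreflected Bayesian bootstrap, $\alpha=1$, falls under (ii).

**Example 3.8** (Efron's bootstrap). Suppose that the resample size is asymptotic to $ck_n$, with $0<c<\infty$. Then $\xi$ is a standardized Poisson$(c)$ variable and $\kappa_r=c^{1-r/2}$. Since $\kappa_6=\kappa_4^2$, we cannot have both $\kappa_4=3!$ and $\kappa_6=5!$. Hence (iii) applies.

**Example 3.9** (The delete-$h$ jackknife). Suppose that $h/k_n\to\alpha\in(0,1)$ with $\alpha\ne1/2$. Then $\xi$ is a standardized Bernoulli variable, with $\kappa_2\ne0$ and $\kappa_3\ne0$. Its cumulant generating function is real analytic on $\mathbb R$ and grows at most linearly. Neither its even part nor its odd part can therefore be a polynomial, and W.6 holds.

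If $\kappa_r=(r-1)!$ for all even $r$, the bounded variable $\xi_1-\xi_2$ would have the moments of $\zeta_1-\zeta_2$, which is impossible. Again (iii) applies.

**Example 3.10** (Sampling until the $r$-th event). Let $I_{nj}$ be adapted indicators with predictable probabilities $p_{nj}\le\epsilon_n\to0$. Stop at the time $N_n$ of the $r$-th event, or at $k_n$ if it does not occur, and assume that it occurs with probability tending to one. Put $V_{nj}=(I_{nj}-p_{nj})\mathbf 1\{j\le N_n\}$.

Since $\mathbb E\sum_{j\le N_n}p_{nj}\le r$, condition (A) holds and $m_n\to r\delta_1$ in probability. Both $S_n$ and the reflected Bayesian bootstrap converge to the law of $r-\sum_{l\le r}\zeta_l$. By Lemmas 5.2 and 5.3, Efron's bootstrap converges to a centered Poisson$(r)$ law. For $r=1$, this law gives no mass to $(-\infty,-1)$, whereas $\mathbb P(S_n<-1)\to e^{-2}$.

### 3.2. Comments

The reflection in (3.1) is the Bayesian reading of the Bayesian bootstrap. A posterior law describes the parameter minus the estimate, while a sampling law describes the estimate minus the parameter. The distinction is invisible when the limit is Gaussian.

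The usual route to non-Gaussian limits for dependent sums assumes that the predictable characteristics become nonrandom; see Jakubowski [11]. Theorem 3.2 makes an assumption on the observed increments instead. In Example 3.10 the conditional variance has a nondegenerate Gamma limit.

For $m=\delta_0$ one has $\delta\le\mathbb E|Q_n-1|+\sum_j\mathbb E|V_{nj}|^3$. In that case the exponent $1/4$ is familiar from Bolthausen [2] and Haeusler [9]. Theorem 3.3 gives it uniformly over all Pólya frequency laws of variance one.

Uniform integrability cannot be omitted from Theorem 3.2. Let the only nonzero increment equal $1$ with probability $1-1/n$ and $1-n$ otherwise. Then $m_n\to\delta_1$ and $S_n\to1$ in probability.

## 4. Concluding Remarks

For martingale difference arrays, consistency of an exchangeable bootstrap does not force asymptotic normality. The limit variable in W.4 plays no role under the Lindeberg condition, but it decides consistency without that condition.

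Our results have three limitations. Theorem 3.1 covers all weights satisfying W.1–W.4, but the array-by-array criterion of Theorem 3.4 also needs W.5 and W.6, and so excludes symmetric weights. We do not study the coverage of bootstrap intervals when $\widehat\nu_n$ has a random limit. Finally, (3.4) is a condition on observed increments, so it is suited to smooth classes rather than to classes of indicators.

## 5. Proofs

The key step is the following inequality. Its proof stops McLeish's product and controls the overshoot, which may now be caused by a large increment.

**Lemma 5.1.** *Let $m\in\mathbb M$, $t\ne0$ and $\lambda=\max(t^2,|t|^3)$. Then*
$$\big|\mathbb Ee^{\mathrm itS_n}-\varphi_m(t)\big|\le6\,\mathbb E\min\big\{\lambda\,\beta(m_n,m),\ 1+|t|M_n\big\}.$$

*Proof.* We drop the index $n$ from $V_{nj}$, $k_n$, $S_n$ and $M_n$. Write $\Delta=\beta(m_n,m)$ and $B=\min\{\lambda\Delta,1+|t|M\}$. Define
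$$\chi(x)=-t^2\int_0^1\frac{u\,du}{1+\mathrm iutx}.$$
Then $x^2\chi(x)=\mathrm itx-\log(1+\mathrm itx)$ and $\chi(0)=-t^2/2$, so $\varphi_m(t)=\exp\int\chi\,dm$. Moreover $|\chi|\le t^2/2$ and $|\chi'|\le|t|^3/3$. Hence
$$\Big|\int\chi\,d(m_n-m)\Big|\le\lambda\Delta/2. \tag{5.1}$$

Let $q_j=\sum_{i\le j}V_i^2\delta_{V_i}$, and set
$$Y_j=\varphi_m(t)\prod_{i\le j}(1+\mathrm itV_i)=\exp\Big(\mathrm it\sum_{i\le j}V_i-\int\chi\,d(q_j-m)\Big).$$
We have $|Y_j|=\exp\int g\,d(q_j-m)$, where
$$g(x)=-\operatorname{Re}\chi(x)=t^2g_0(tx),\qquad g_0(y)=\frac{\log(1+y^2)}{2y^2}=\int_0^1\frac{u\,du}{1+u^2y^2}.$$
The function $g_0$ is even and decreases on $(0,\infty)$. For $y>0$,
$$0\le g_0(y)\le\frac1y,\qquad |g_0'(y)|=\Big|\frac1{y(1+y^2)}-\frac{\log(1+y^2)}{y^3}\Big|\le\frac1y. \tag{5.2}$$

Let $\mathcal H$ be the set of $1$-Lipschitz functions $h:\mathbb R\to[0,1]$, and put
$$\rho_j=\sup_{h\in\mathcal H}\int h\,d(q_j-m).$$
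This sequence is adapted and nondecreasing, with $\rho_0=0$ and $\rho_k\le\Delta$. Let $\tau$ be the first $j$ with $\lambda\rho_j>1$, and let $\tau=k$ if there is none. Since $2g/\lambda\in\mathcal H$, we have $|Y_j|\le e^{1/2}$ for $j<\tau$. The identity
$$Y_\tau=\varphi_m(t)+\mathrm it\sum_j\mathbf 1\{j\le\tau\}\,Y_{j-1}V_j$$
therefore gives $\mathbb EY_\tau=\varphi_m(t)$. It remains to prove that $|Y_\tau-e^{\mathrm itS}|\le6B$. Put $s=|tV_\tau|$.

*Case 1: $\lambda\Delta\le1$.* Then $\tau=k$ and $B=\lambda\Delta$. By (5.1), $Y_\tau=e^{\mathrm itS}e^w$ with $|w|\le B/2\le1/2$. Thus $|Y_\tau-e^{\mathrm itS}|\le B$.

*Case 2: $\lambda\Delta>1$ and $s\le\lambda\Delta$.* Then $|Y_\tau|\le e^{1/2}(1+s)\le2e^{1/2}B$.

*Case 3: $s>\lambda\Delta>1$.* Write $g=g_1+g_2$, where
$$g_1=(g-g(V_\tau))_+,\qquad g_2=\min\{g,g(V_\tau)\}.$$
Since $g_1(V_\tau)=0$ and $2g_1/\lambda\in\mathcal H$,
$$\int g_1\,d(q_\tau-m)=\int g_1\,d(q_{\tau-1}-m)\le\lambda\rho_{\tau-1}/2\le1/2.$$
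The function $g_2$ is constant on $\{|x|\le|V_\tau|\}$ and equals $g$ elsewhere. By (5.2), it is bounded by $t^2/s$ and is $|t|^3/s$-Lipschitz. Hence $sg_2/\lambda\in\mathcal H$, and
$$\int g_2\,d(q_\tau-m)\le\lambda\rho_\tau/s\le\lambda\Delta/s<1.$$
It follows that $|Y_\tau|\le e^{3/2}$.

In Cases 2 and 3 we have $B\ge1$, so $|Y_\tau-e^{\mathrm itS}|\le(1+e^{3/2})B\le6B$. ∎

We shall use the following construction several times. For an integer $b\ge2$, let $p=b^{-1/2}$ and let $I_1,\dots,I_b$ be i.i.d. Bernoulli$(p)$. Let $N$ be the index of the first success, with $N=b$ if there is none. The martingale differences
$$U_j=(I_j-p)\mathbf 1\{j\le N\},\qquad j\le b,$$
form a *waiting block* of length $b$. They satisfy $|U_j|\le1$ and $\sum_jU_j^2\le2$.

As $b\to\infty$, a success occurs with probability tending to one, and $pN$ converges in law to $\zeta_1$. Consequently
$$\sum_j\big(U_j-\mathbf 1\{j=N\}\big)^2\to0\ \text{ in probability},\qquad\sum_jU_j\to1-\zeta_1\ \text{ in law}. \tag{5.3}$$

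*Proof of Theorem 3.2.* Under the assumptions of (i), the minimum in Lemma 5.1 is uniformly integrable and tends to zero in probability. Hence the characteristic functions converge to $\varphi_m$.

For (ii), fix $r$ and let $b=\lfloor k_n/(r+1)\rfloor$. Concatenate $r$ independent waiting blocks of length $b$, multiplied by $a_1,\dots,a_r$. Append $b$ independent symmetric variables with values $\pm\sigma b^{-1/2}$, and fill the row with zeros. Then $Q_n\le2m(\mathbb R)$, and (5.3) gives
$$m_n\to\sigma^2\delta_0+\sum_{l\le r}a_l^2\delta_{a_l}\quad\text{in probability}.$$
If $r=r_n\to\infty$ slowly enough, then $b\to\infty$ and $m_n\to m$ in probability. For each $\epsilon>0$ and all large $n$, the conditional probabilities in (ii) are at most $b^{-1/2}$. ∎

*Proof of Theorem 3.3.* We may assume $\delta\le1$. The law $\Pi(m)$ has variance one and is log-concave, being a weak limit of convolutions of log-concave laws. Its density is therefore at most one [13, Lemma 5.5]. For a centered law $\nu$ with characteristic function $\varphi$, Esseen's inequality [7, Section XVI.3] gives
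$$d_K(\nu,\Pi(m))\le\frac1\pi\int_{-T}^T\frac{|\varphi(t)-\varphi_m(t)|}{|t|}\,dt+\frac{24}{\pi T}.$$
For $T\ge1$ we have $\int_{-T}^T\max(|t|,t^2)\,dt\le T^3$. By Lemma 5.1,
$$d_K(\mathcal L(S_n),\Pi(m))\le\big(6\delta T^3+24/T\big)/\pi.$$
Taking $T=\delta^{-1/4}$, or letting $T\to\infty$ if $\delta=0$, proves the first inequality.

The exponential function is $1$-Lipschitz on the left half-plane. Thus (5.1) gives $|\varphi_{m_n}(t)-\varphi_m(t)|\le\lambda\beta(m_n,m)/2$. The same choice of $T$ yields $\mathbb E\,d_K(\Pi(m_n),\Pi(m))\le8\delta^{1/4}$. The second inequality follows by the triangle inequality.

For optimality we take $m=\delta_0$ and modify the end of a Gaussian walk, an idea used by Bolthausen [2]. Let $0<\epsilon<1/2$. Start with $b$ independent $N(0,(1-\epsilon^2)/b)$ increments, with sum $X$. If $X\in[0,\epsilon]$, continue with one symmetric increment $\pm\epsilon$ and then zeros. Otherwise continue with $b$ independent $N(0,\epsilon^2/b)$ increments. As $b\to\infty$,
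$$\mathbb E|Q_n-1|+\sum_j\mathbb E|V_{nj}|^3\to\epsilon^3\,\mathbb P(0\le X\le\epsilon)\le\epsilon^4/2.$$
Hence $\delta\le\epsilon^4$ for large $b$.

Compare $S_n$ with the standard normal variable $X+\epsilon G$. Their conditional laws given $X$ agree when $X\notin[0,\epsilon]$, and $S_n\le2\epsilon$ when $X\in[0,\epsilon]$. Therefore
$$\mathbb P(X+\epsilon G>2\epsilon)-\mathbb P(S_n>2\epsilon)\ge\mathbb P(G>2)\,\mathbb P(0\le X\le\epsilon)\ge c\epsilon$$
for an absolute constant $c>0$. Letting $\epsilon\to0$ rules out every exponent larger than $1/4$. ∎

We now study the bootstrap law. Let $\mathbb M_K=\{m\in\mathbb M:m(\mathbb R)\le K\}$.

**Lemma 5.2.** *The set $\mathbb M_K$ is compact. If $\xi$ has mean zero and variance one, then $\Pi_\xi$ is continuous on $\mathbb M_K$. Under W.6 it is also injective.*

*Proof.* Take a sequence $m^{(n)}$ in $\mathbb M_K$, and order the points $a_l^{(n)}$ by decreasing modulus. Then $|a_l^{(n)}|\le(K/l)^{1/2}$. Along a subsequence, $a_l^{(n)}\to a_l$ for every $l$, and $m^{(n)}(\mathbb R)\to c$. By Fatou's lemma, $\sigma^2:=c-\sum_la_l^2\ge0$. Define $m\in\mathbb M_K$ by (2.1).

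Moving the masses with $l>r$ to the origin changes each of these measures by at most $K(K/r)^{1/2}$ in the metric $\beta$. The modified measures converge, so $m^{(n)}\to m$ along the subsequence.

There is a nondecreasing function $\eta$ with $\eta(0+)=0$ such that $|\mathbb Ee^{\mathrm iu\xi}-e^{-u^2/2}|\le u^2\eta(|u|)$. Replacing the $\xi_l$ with $l>r$ by independent standard normal variables changes each characteristic function at $t$ by at most $Kt^2\eta(|t|(K/r)^{1/2})$. The modified laws converge. Letting $r\to\infty$ gives $\Pi_\xi(m^{(n)})\to\Pi_\xi(m)$ along the same subsequence. This proves compactness and continuity.

Assume W.6. The series defining $\Pi_\xi(m)$ converges in every $L^r$, by the Marcinkiewicz–Zygmund inequality. Its variance is $m(\mathbb R)$, and its cumulants of higher order are
$$\kappa_r\sum_la_l^r,\qquad r\ge3. \tag{5.4}$$
Suppose that $\Pi_\xi(m)=\Pi_\xi(m')$. For $x\ne0$, let $D(x)$ be the multiplicity of $x$ among the $a_l$ minus its multiplicity among the $a_l'$.

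If $D\not\equiv0$, let $c$ be the largest $|x|$ with $D(x)\ne0$. By (5.4), $\sum_xD(x)(x/c)^r=0$ for infinitely many even $r$ and infinitely many odd $r$. Since $\sum_x|D(x)|x^2<\infty$, dominated convergence gives $D(c)+D(-c)=0$ and $D(c)-D(-c)=0$. This contradicts the choice of $c$. Hence $D\equiv0$, and equality of the variances gives $m=m'$. ∎

The next lemma is a form of the series representation of [12]. We prove it by a coupling in the manner of Hájek [10]. Recall that, for a uniform permutation $\pi$ of $\{1,\dots,k\}$ and real vectors $z,v$ with $\sum_jz_j=0$,
$$\mathbb E\Big(\sum_jz_{\pi(j)}v_j\Big)^2=\frac1{k-1}\sum_jz_j^2\sum_j(v_j-\overline v)^2\le\frac1{k-1}\sum_jz_j^2\sum_jv_j^2. \tag{5.5}$$

**Lemma 5.3.** *Under (A) and W.1–W.5, $\beta(\widehat\nu_n,\Pi_\xi(m_n))\to0$ in probability.*

*Proof.* We first check that $S_n$ is bounded in probability. Let $\tau$ be the first $j$ with $\sum_{i\le j}V_{ni}^2>K$, or $k_n$ if there is none. Davis's inequality [5] gives
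$$\mathbb E\Big|\sum_{j\le\tau}V_{nj}\Big|\le C\,\mathbb E\Big(\sum_{j\le\tau}V_{nj}^2\Big)^{1/2}\le C\big(K^{1/2}+\mathbb EM_n\big).$$
Since $\tau=k_n$ on $\{Q_n\le K\}$, the claim follows from (A).

By W.1 and W.5, $k_n^{-1}\sum_jh(\xi_{nj})\to\mathbb Eh(\xi)$ in $L^2$ for every bounded continuous $h$. Together with W.3, this shows that the empirical law of the $\xi_{nj}$ converges in probability to $\mathcal L(\xi)$ in the quadratic Wasserstein distance. The same holds for $k_n$ i.i.d. copies of $\xi$, taken independent of everything else.

Let $(x_j)$ and $(y_j)$ be the increasing rearrangements of these two samples. The squared Wasserstein distance between their empirical laws is
$$D_n=k_n^{-1}\sum_j(x_j-y_j)^2,$$
so $D_n\to0$ in probability.

Let $\pi$ be an independent uniform permutation. Given the array, the sums $\sum_jx_{\pi(j)}V_{nj}$ and $\sum_jy_{\pi(j)}V_{nj}$ have laws $\widehat\nu_n$ and $\Pi_\xi(m_n)$, respectively. With $z_j=x_j-y_j+\overline y$, their difference is
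$$R_n=\sum_jz_{\pi(j)}V_{nj}-\overline y\,S_n.$$
Here $\sum_jz_j=0$ and $\sum_jz_j^2\le k_nD_n$. By (5.5), the first term has conditional second moment at most $2D_nQ_n$, and so tends to zero in probability. So does the second term, because $\overline y\to0$ in probability. Finally,
$$\mathbb E\,\beta(\widehat\nu_n,\Pi_\xi(m_n))\le\mathbb E\min(2,|R_n|)\to0.\qquad\blacksquare$$

**Lemma 5.4.** *Under (A) and W.1–W.6, $\widehat\nu_n$ is asymptotically nonrandom if and only if $m_n$ is. In that case, every subsequence has a further subsequence along which $m_n$ converges in probability to a nonrandom element of $\mathbb M$.*

*Proof.* Random measures $\mu_n$ are asymptotically nonrandom if and only if $\mathbb E\min\{1,\beta(\mu_n,\mu_n')\}\to0$, where $\mu_n'$ is an independent copy of $\mu_n$. One direction is the triangle inequality. The other follows from Fubini's theorem, which also allows $\mu_n^0$ to be chosen among the values of $\mu_n$.

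By Lemma 5.2, the restriction of $\Pi_\xi$ to $\mathbb M_K$ and its inverse are uniformly continuous. By (A), $\sup_n\mathbb P(m_n\notin\mathbb M_K)\to0$ as $K\to\infty$. Hence $\beta(m_n,m_n')\to0$ in probability if and only if $\beta(\Pi_\xi(m_n),\Pi_\xi(m_n'))\to0$ in probability. Lemma 5.3 now gives the equivalence.

Suppose that $\beta(m_n,m_n^0)\to0$ in probability, with $m_n^0\in\mathbb M$. Since $|Q_n-m_n^0(\mathbb R)|\le\beta(m_n,m_n^0)$, the masses of the $m_n^0$ are bounded. The last assertion follows by compactness. ∎

*Proof of Theorem 3.4.* By Lemma 5.4, consistency implies that $m_n$ is asymptotically nonrandom. We may therefore assume this property.

Consider a subsequence along which $m_n$ converges in probability to a limit point $m$. By Lemmas 5.2 and 5.3, $\widehat\nu_n\to\Pi_\xi(m)$ in probability. By Theorem 3.2, $\mathcal L(S_n)\to\Pi(m)$. Thus consistency is equivalent to the equality $\Pi_\xi(m)=\Pi(m)$ at every limit point.

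These two laws have the same mean and variance. The law $\Pi(m)$ has a finite Laplace transform near zero and is determined by its cumulants. By (5.4), the equality is therefore equivalent to (3.2). ∎

*Proof of Corollary 3.5.* In case (i), condition (3.2) always holds. The description of the limit laws follows from Theorem 3.2 and Lemma 5.4.

In case (ii), condition (3.2) says that all odd moments of $m$ vanish. Since $m$ has compact support, this means that $m$ is symmetric.

In case (iii), condition (3.2) holds exactly when all $a_l$ vanish. Consistency is thus equivalent to $\beta(m_n,c_n\delta_0)\to0$ in probability for some constants $c_n\ge0$. We conclude from
$$\max\big\{|Q_n-c_n|,\ M_n^2\min(M_n,1)\big\}\le\beta(m_n,c_n\delta_0)\le|Q_n-c_n|+M_nQ_n.\qquad\blacksquare$$

*Proof of Theorem 3.1.* If (b) holds, then W.5 and W.6 hold with $\xi=1-\zeta_1$. Statement (a) follows from Lemma 5.4 and Corollary 3.5(i).

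Conversely, assume (a) and fix $u_1,u_2\in\mathbb R$. Form the $n$-th row from two independent waiting blocks of length $\lfloor k_n/2\rfloor$, multiplied by $u_1$ and $u_2$, adding a zero if necessary. This array satisfies (A). Let $J_1\ne J_2$ be the positions at which the blocks stop. By (5.3),
$$V_{nj}=u_1\mathbf 1\{j=J_1\}+u_2\mathbf 1\{j=J_2\}+r_{nj},\qquad\sum_jr_{nj}^2\to0\ \text{ in probability}.$$
Conditions W.1 and W.3, with (5.5), give $\sum_j\xi_{nj}r_{nj}\to0$ in probability. By exchangeability, the conditional law of $u_1\xi_{nJ_1}+u_2\xi_{nJ_2}$ given the array is the nonrandom law
$$\nu_n=\mathcal L(u_1\xi_{n1}+u_2\xi_{n2}).$$
Thus $\beta(\widehat\nu_n,\nu_n)\to0$ in probability, and (a) implies $\beta(\nu_n,\mathcal L(S_n))\to0$. By (5.3), $S_n$ converges in law to $u_1(1-\zeta_1)+u_2(1-\zeta_2)$. The Cramér–Wold theorem gives (b). ∎

*Proof of Theorem 3.6.* Every finite linear combination of the arrays $\{V_{nj}(f)\}$ satisfies (A), and its bootstrap law is asymptotically nonrandom. By Theorem 3.1 and the Cramér–Wold theorem, the finite-dimensional laws of $S_n$ have the same limits as those of the bootstrap.

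We next prove equicontinuity. Let $\tau$ be the first $j$ for which
$$\sum_{i\le j}\big(V_{ni}(f)-V_{ni}(g)\big)^2>L^2d(f,g)^2\quad\text{for some }f,g\in\mathcal F,$$
with $\tau=\infty$ if there is none. Put
$$U_j=V_{nj}\mathbf 1\{j<\tau\},\qquad c_j(f)=\mathbb E(U_j(f)\mid\mathcal E_{n,j-1}),\qquad S_n'=\sum_j(U_j-c_j).$$
Since $\{j\le\tau\}\in\mathcal E_{n,j-1}$, we have $c_j(f)=-\mathbb E(V_{nj}(f)\mathbf 1\{\tau=j\}\mid\mathcal E_{n,j-1})$. Uniform integrability and (3.4) then give
$$\mathbb E\Big\|\sum_jc_j\Big\|_{\mathcal F}\le\mathbb E\Big(\max_j\|V_{nj}\|_{\mathcal F}\,\mathbf 1\{\tau<\infty\}\Big)\to0.$$
Hence $\|S_n-S_n'\|_{\mathcal F}\to0$ in probability.

Fix $f\ne g$ and a sign, and let $u_j=\pm(U_j(f)-U_j(g))/(2Ld(f,g))$. Then $\sum_ju_j^2\le1/4$. The product
$$\prod_j(1+u_j)\exp\big(-\mathbb E(u_j\mid\mathcal E_{n,j-1})\big)$$
has mean at most one, because $(1+x)e^{-x}\le1$. Also $e^u\le(1+u)e^{u^2}$ for $|u|\le1/2$. Using both signs, we obtain
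$$\mathbb E\exp\frac{|S_n'(f)-S_n'(g)|}{2Ld(f,g)}\le2e^{1/4}. \tag{5.6}$$
The chaining theorem for the Orlicz function $e^x-1$ [23, Theorem 2.2.4] now gives, for all $\delta,\eta>0$,
$$\mathbb E\sup_{d(f,g)\le\delta}|S_n'(f)-S_n'(g)|\le CL\Big(\int_0^\eta\log\big(1+N(\epsilon/2,\mathcal F,d)\big)\,d\epsilon+\delta\log\big(1+N(\eta/2,\mathcal F,d)\big)\Big).$$
By (3.3), $S_n$ is asymptotically uniformly equicontinuous. Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 of [23] yield $S_n\rightsquigarrow Z$, where $Z$ has bounded, uniformly continuous paths.

For the bootstrap, (3.1) gives
$$\overline\zeta_n\widehat S_n=\sum_j(1-\zeta_j)(V_{nj}-\overline V_n).$$
Centering does not increase a sum of squares, and $\mathbb Ee^{u(1-\zeta_1)}=e^u/(1+u)\le e^{u^2}$ for $|u|\le1/2$. On $\{\tau=\infty\}$, the process $\overline\zeta_n\widehat S_n$ therefore satisfies (5.6), and hence the chaining bound, conditionally on the array. Recall also that $\overline\zeta_n\to1$ in probability.

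Let $\pi_\delta$ map $\mathcal F$ to nearest points of a finite $\delta$-net. The supremum over $BL_1$ in the theorem is at most
$$\mathbb E_W\min\big(2,\|\widehat S_n-\widehat S_n\circ\pi_\delta\|_{\mathcal F}\big)+\sup_{h\in BL_1}\big|\mathbb E_Wh(\widehat S_n\circ\pi_\delta)-\mathbb Eh(Z\circ\pi_\delta)\big|+\mathbb E\min\big(2,\|Z-Z\circ\pi_\delta\|_{\mathcal F}\big).$$
The middle term tends to zero in probability by finite-dimensional convergence. The other two vanish as $n\to\infty$ and then $\delta\to0$.

For the last assertion, choose $\theta\in(\gamma,1)$. Take $\mathcal F=\mathbb N$, $a_l=(\log(l+2))^{-\theta}$, and $d(l,l')=(a_l^2+a_{l'}^2)^{1/2}$ for $l\ne l'$. Then $\log N(\epsilon,\mathcal F,d)=O(\epsilon^{-1/\theta})$, so its $\gamma$-th power is integrable.

Place $r_n\to\infty$ independent waiting blocks, of lengths tending to infinity, in disjoint parts of the row. Let $V_{nj}(l)$ be $a_l$ times the $l$-th block on that block, and zero elsewhere or when $l>r_n$. The increments are bounded by one, (A) holds for each $l$, and (3.4) holds with $L=\sqrt2$.

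As in the proof of Theorem 3.1, the finite-dimensional laws of $S_n$, and the conditional ones of $\widehat S_n$, converge to those of $(a_l(1-\zeta_l))_{l\ge1}$. By the Borel–Cantelli lemma, $\zeta_l>\log l$ infinitely often, so this sequence is almost surely unbounded. Hence $S_n$ has no limit in $B(\mathcal F)$. ∎
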